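# Polyspectral Mean Estimation under Hidden Periodicities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard estimator of a polyspectral mean averages the higher-order periodogram after discarding the frequencies that lie on proper sub-manifolds. We determine for which ergodic processes, and up to which order, this recovers the autocumulants. Let $r$ be the least number of lagged observations whose product has a spectral line. The estimator is strongly consistent at every cumulant order $n<4r$, assuming only $n$ moments and no rate of dependence. At order $4r$ it fails, with an error that oscillates with the sample size. For a bounded process, consistency at all orders is therefore equivalent to weak mixing. For seasonal processes there is a second threshold: the estimator is root-$T$ equivalent to the sample cumulant through order $3r$, but in general not at order $3r+1$. A signed version of the frequency mask removes both effects.

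## 1. Introduction

Polyspectra describe dependence in a time series that the spectral density misses, and polyspectral means summarize it. The higher-order periodogram, however, estimates moments rather than cumulants. Since Brillinger and Rosenblatt (1967), the usual remedy has been to discard every frequency vector in which a proper subset of the coordinates sums to zero. Ghosh, McElroy and Lahiri (2024) base their polyspectral mean estimator on this device, and they check that it asymptotically reproduces the third and fourth sample autocumulants.

Sample autocumulants are consistent for every ergodic process with enough moments. This suggests a question: *for which ergodic processes, and up to which order, does discarding the sub-manifolds turn moments into cumulants?*

Let $\{X_t\}$ be a real, strictly stationary and ergodic process with $E|X_0|^n<\infty$, where $n=k+1\ge2$. Write $\gamma(h)=\operatorname{Cum}(X_{h_1},\dots,X_{h_k},X_0)$. Throughout, *order* means the cumulant order $n$, so the bispectrum has $n=3$. Let $\mathcal W_k$ be the class of weights
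$$
g(\lambda)=(2\pi)^{-k}\sum_{h\in\mathbb Z^k}\alpha(h)e^{\iota h\cdot\lambda},\qquad \alpha(h)\in\mathbb R,\quad \sum_h|\alpha(h)|<\infty,
$$
where $\iota=\sqrt{-1}$. The polyspectral mean with weight $g$ is
$$
M_g=\sum_h\alpha(h)\gamma(h).
$$
It equals $\int f_kg$ when the polyspectrum $f_k$ exists, and it remains defined when $f_k$ does not.

A *lag product of degree $a$* is a process $P_t=X_{t+h_1}\cdots X_{t+h_a}$, with repeated lags allowed. If it is square integrable, write $\operatorname{Cov}(P_0,P_m)=\int e^{\iota m\omega}\,d\nu(\omega)$. We say that $P$ has a *line of mass $c$ at $\theta$* if $\nu(\{\theta\})=c>0$. Ergodicity excludes $\theta=0$. Define
$$
r=\text{the least degree of a lag product that has a line},
$$
with $r=\infty$ if there is none. A seasonal mean gives $r=1$. A seasonal variance in white noise gives $r=2$.

For an illustration, take independent centered Gaussian observations whose variances alternate between $1+\beta$ and $1-\beta$, with a random starting parity. This process has no trispectral density. Nevertheless, we show that the estimator is strongly consistent for every autocumulant of order at most seven. At order eight its expectation is exactly zero for every even sample size, whereas the eighth cumulant is $-210\beta^4$.

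Existing limit theory for integrated higher-order periodograms assumes summable cumulants. Under such conditions Keenan (1987) obtained almost sure convergence and limit distributions, and Ghosh, McElroy and Lahiri (2024) obtained a central limit theorem with an explicit variance. Lii and Rosenblatt (1990) handle the sub-manifolds by transforming sample cumulants instead, and Sifft et al. (2025) apply cumulant estimators to Fourier coefficients. Lines in lag products are the subject of higher-order cyclostationarity (Gardner and Spooner, 1994; Dandawaté and Giannakis, 1994). It is also known that the fourth cumulant spectrum of a sinusoid lies on the sub-manifolds (cf. Swami and Mendel, 1991), which is the simplest case of the failure studied here. To our knowledge, no necessary and sufficient condition for consistency has been given.

Our first contribution is such a condition: **the first order at which the estimator fails is exactly $4r$** (Theorem 1). A line of degree $r$ prevents $\operatorname{Cov}(P_0,P_m)$ from tending to zero, so cumulant summability is already lost by order $2r$. The estimator survives to twice that order.

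Our second contribution concerns root-$T$ inference for weakly dependent periodic processes and arbitrary bounded weights. The cost of discarding the sub-manifolds is $O_P(T^{-1})$, up to logarithms, for $n\le3r$. It is $O_P(T^{-1/2})$ for $3r<n<4r$, and this rate is attained at $n=3r+1$ (Theorem 2).

Section 2 introduces the estimators and gives examples. Sections 3 and 4 state the two theorems, and Section 5 contains the proofs.

## 2. Background and examples

Frequencies are taken modulo $2\pi$. Let $\Gamma$ be the group of the $T$ Fourier frequencies, and put $\hat x(\omega)=T^{-1}\sum_{t=1}^TX_te^{-\iota\omega t}$. Let $I=\{1,\dots,n\}$, and write $\lambda_S=\sum_{j\in S}\lambda_j$ for $S\subset I$. The symbol $\sum_\lambda$ denotes summation over $\lambda\in\Gamma^n$ with $\lambda_I=0$. The estimator of Ghosh, McElroy and Lahiri (2024, equation (2.1)) is
$$
\widehat M_g=(2\pi)^k\sum_\lambda\Phi(\lambda)\,g(\lambda_1,\dots,\lambda_k)\prod_{j=1}^n\hat x(\lambda_j). \tag{2.1}
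$$
Here $\Phi(\lambda)=1$ if $\lambda_S\ne0$ for every nonempty proper $S\subset I$, and $\Phi(\lambda)=0$ otherwise.

For a family $\mathcal F$ of subsets of $I$, let $\chi_{\mathcal F}(\lambda)$ be the indicator that $\lambda_S=0$ for all $S\in\mathcal F$. We compare $\Phi$ with the signed mask
$$
\Phi^*=\sum_\sigma\mu(\sigma)\chi_\sigma,\qquad \mu(\sigma)=(-1)^{|\sigma|-1}(|\sigma|-1)!,
$$
where $\sigma$ runs over the partitions of $I$. Let $\widehat M_g^*$ be (2.1) with $\Phi^*$ in place of $\Phi$. For $g=(2\pi)^{-k}e^{\iota h\cdot\lambda}$, denote the two estimators by $\hat\gamma(h)$ and $\hat\gamma^*(h)$. The latter is the sample cumulant computed with circular lags.

Call $\lambda$ *crossed* if $I$ has a partition into four *quarters* $Q_1,\dots,Q_4$ such that
$$
\lambda_{Q_1}=\lambda_{Q_2}=-\lambda_{Q_3}=-\lambda_{Q_4}\ne0. \tag{2.2}
$$

**Proposition 1.** *For every $g\in\mathcal W_k$, $\widehat M_g^*\to M_g$ almost surely. Moreover, $\Phi(\lambda)=\Phi^*(\lambda)$ unless $\lambda$ is crossed.*

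Thus the two estimators coincide for spectral and bispectral means. When $n=4$, the crossed vectors are the permutations of $(\omega,\omega,-\omega,-\omega)$ with $\omega\neq0$. On them $\Phi-\Phi^*$ equals $1$ if $\omega\ne\pi$, and $2$ if $\omega=\pi$. Hence, for any complex sequence $y$ of length $T$,
$$
\begin{aligned}
\mathcal D(y)&:=\sum_\lambda(\Phi-\Phi^*)(\lambda)\,\hat y(\lambda_1)\hat y(\lambda_2)\hat{\bar y}(\lambda_3)\hat{\bar y}(\lambda_4)\\
&=\sum_{\omega\ne0}|\hat y(\omega)|^4+2\sum_{\omega\ne0}|\hat y(\omega)\hat y(-\omega)|^2-\mathbb 1\{T\text{ even}\}\,|\hat y(\pi)|^4 .
\end{aligned}\tag{2.3}
$$

**Example 1:** Let $X_t=\cos(\theta t+U)$, where $0<\theta<\pi/2$ and $U$ is uniform on the closed subgroup generated by $\theta$. Then $r=1$ and $\gamma(0,0,0)=-3/8$. Formula (2.3) and the computation (5.7) below give
$$
\hat\gamma(0,0,0)=-\tfrac18(1-\cos T\theta)+o(1).
$$
When $\theta\in\Gamma$, every nonzero product $\prod_j\hat x(\lambda_j)$ in (2.1) is positive. So no nonnegative mask can estimate this cumulant consistently.

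**Example 2:** Let $X_t=\{1+\beta(-1)^{t+J}\}^{1/2}\epsilon_t$, where $0<\beta<1$, the $\epsilon_t$ are i.i.d. $N(0,1)$, and $J$ is an independent fair bit. The process is white noise and $X_t^2$ has a line at $\pi$, so $r=2$. The cumulant generating function of $X_0$ is $s^2/2+\log\cosh(\beta s^2/2)$, which gives the eighth cumulant $-210\beta^4$.

Let $T$ be even. By Isserlis' formula, applied conditionally on $J$, a product of eight Fourier coefficients has mean zero unless its frequencies form four pairs with sums in $\{0,\pi\}$. Two of those pairs then have total sum zero, so $\Phi=0$. Thus $E\widehat M_g=0$ at order eight for every weight. Discarding additional frequencies near the sub-manifolds would not change this.

**Example 3:** Every finite value of $r$ occurs. Take independent observations that alternate, with random starting parity, between two bounded laws whose moments first differ at order $r$. Lag products of lower degree have finitely supported covariances, while $X_t^r$ has a line at $\pi$.

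**Example 4:** For $d\ge2$, consider the polynomial phase signal
$$
X_t=\cos\Big\{\tbinom td+\sum_{l=0}^{d-1}U_l\tbinom tl\Big\},
$$
where the $U_l$ are independent and uniform on $[0,2\pi)$. It is a white noise generated by an ergodic skew product (Furstenberg, 1961).

A lag product is a combination of the characters $\exp(\iota\sum_l c_lU_l)$ with $c_l=\sum_j\varepsilon_j\binom{h_j}l$ and $\varepsilon_j=\pm1$. No such character cancels, since its coefficient is a positive multiple of a sum of integer powers of the transcendental number $e^\iota$. A character is an eigenfunction of the shift if $c_0=\dots=c_{d-2}=0$. Otherwise its shifts are mutually orthogonal.

It follows that $r=2N$, where $N$ is the least size of two integer multisets whose power sums agree for exponents $0,\dots,d-2$ and differ for exponent $d-1$. Finding $N$ is a form of the Prouhet–Tarry–Escott problem. One always has $N\ge d-1$, with equality for $d\le11$ (see Borwein, Lisoněk and Percival, 2003). For those $d$, Theorem 1 shows that the estimator first fails at order $8(d-1)$.

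## 3. Asymptotic results for ergodic processes

### 3.1 A finite-sample bound

Expanding $\Phi$ by inclusion–exclusion produces all intersections of the sub-manifolds. These form the resonance arrangement, whose intersection pattern becomes arbitrarily complicated as $n$ grows (Kühne, 2023). We do not need to enumerate them. Only crossed vectors matter, and in (2.2) the smallest quarter has at most $n/4$ elements and the second smallest at most $(n-1)/3$. These two counts are the source of both thresholds.

Let $x$ be the $T$-periodic extension of the sample. Let $\delta_a$ be the largest value of $|\hat y(\omega)|$ over $\omega\in\Gamma\setminus\{0\}$ and all products $y$ of at most $a$ shifts of $x$.

**Proposition 2.** *Let $n\ge4$. For any data with $\max_t|X_t|\le1$,*
$$
\sup_h|\hat\gamma(h)-\hat\gamma^*(h)|\le C_n\,\delta_{\lfloor n/4\rfloor}\,\delta_{\lfloor(n-1)/3\rfloor}.
$$

### 3.2 Consistency

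The quantities $\delta_a$ involve lags as large as $T$, whereas $r$ is defined by fixed lags. The proof of part (a) below bridges this gap by induction. For part (b), we construct a weight that isolates four copies of one lag product, which rules out cancellation among the intersections.

**Theorem 1.** *Let $\{X_t\}$ be strictly stationary and ergodic, with $E|X_0|^n<\infty$.*

*(a) If $n<4r$, then $\widehat M_g\to M_g$ almost surely for every $g\in\mathcal W_k$.*

*(b) Let $n=4r$, and take a lag product of degree $r$ with a line of mass $c$ at $\theta\in(0,\pi]$. For every $\varepsilon>0$ there is a trigonometric polynomial $g\in\mathcal W_k$ such that, almost surely,*
$$
\limsup_{T\to\infty}\big|\widehat M_g-M_g-c^2b_T(\theta)\big|\le\varepsilon,
\qquad
b_T(\theta)=\begin{cases}(2+\cos T\theta)/3,&\theta<\pi,\\ (3+(-1)^T)/2,&\theta=\pi.\end{cases}
$$
*In particular, $g$ can be chosen so that $\widehat M_g$ has no limit in distribution and is inconsistent along every subsequence. At least one $\hat\gamma(h)$ fails to converge in probability.*

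The moment condition is only what is needed to define the autocumulants. The theorem locates the first failure and does not assert that every later order fails.

**Corollary 1.** *Suppose in addition that $Ee^{s|X_0|}<\infty$ for some $s>0$. Then $\widehat M_g$ is consistent for all $k\geq1$ and all $g\in\mathcal W_k$ if and only if $\{X_t\}$ is weakly mixing.*

## 4. Rates for seasonal processes

In this section the process has a fixed phase and need not be stationary.

**Assumption P.** The moments of order $2n$ are finite. There is an integer $p\geq1$ such that, for $1\le a\le2n$, the cumulant
$$
\gamma_a(t,v)=\operatorname{Cum}(X_{t+v_1},\dots,X_{t+v_{a-1}},X_t)
$$
has period $p$ in $t$ and satisfies $\sum_v(1+|v|)|\gamma_a(t,v)|<\infty$.

For $p=1$ this is the summability condition used by Ghosh, McElroy and Lahiri (2024) to compute the variance.

Here let $r$ be the least $a\le 2n$ for which $\gamma_a$ depends on $t$, with $r=\infty$ if there is none. After the phase is randomized, a lag product of degree at most $n$ has a line exactly when its original mean depends on $t$. So the two definitions of $r$ agree in the range that matters.

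With $\Theta=\{2\pi l/p:0\le l<p\}$, define the cyclic cumulant spectra
$$
\varphi_{a,\vartheta}(\omega)=\frac1p\sum_{t=1}^p\sum_v\gamma_a(t,v)e^{-\iota\vartheta t-\iota v\cdot\omega},\qquad\vartheta\in\Theta.
$$
In particular, $\varphi_{2,0}$ is the time-averaged spectral density.

**Theorem 2.** *Let Assumption P hold. Let $g$ be any weight with $\sup|g|\le1$, and put $D_T=\widehat M_g-\widehat M_g^*$. The constants below do not depend on $g$ or on $T\ge2$.*

*(a) If $n\le3r$, then $(E|D_T|^2)^{1/2}\le CT^{-1}(\log T)^n$. The logarithmic factor can be omitted when $p$ divides $T$.*

*(b) If $3r<n<4r$, then $(E|D_T|^2)^{1/2}\le CT^{-1/2}$.*

*(c) Let $r\ge2$ and $n=3r+1$. Suppose that $\varphi_{r,\theta}\not\equiv0$ and $\varphi_{2,0}(\theta)>0$ for some $\theta\in\Theta\setminus\{0\}$. Then there is an $h$ for which $\sqrt T\{\hat\gamma(h)-\hat\gamma^*(h)\}$ does not tend to zero in probability.*

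Taking $p=1$ gives $D_T=O_P(T^{-1})$ at every order. Under the classical assumptions, therefore, every root-$T$ limit theorem for $\widehat M_g$ with bounded $g$ also holds for $\widehat M_g^*$. Replacing $\Phi$ by $\Phi^*$ costs no first-order efficiency there, and by Proposition 1 it restores consistency on $\mathcal W_k$ for all ergodic processes.

In Example 2, the two estimators are root-$T$ equivalent through order six. They differ at the root-$T$ scale at order seven, and only $\widehat M^*_g$ is consistent for all weights in $\mathcal W_7$ at order eight.

## 5. Proofs

Regard $x$ as a function on $\mathbb Z_T=\mathbb Z/T\mathbb Z$. The symbol $\mathbb A$ denotes the uniform average over the indicated variables in $\mathbb Z_T$, and $\|y\|_q=(\mathbb A|y|^q)^{1/q}$. We allow lag vectors $h\in\mathbb Z^n$. Subtracting $h_n$ from all coordinates changes neither the cumulant nor its estimators.

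### 5.1 Proof of Propositions 1 and 2

Write $\mathbb 1\{\lambda_S=0\}=\mathbb A_{u_S}e^{\iota u_S\lambda_S}$. Fourier inversion gives, for every family $\mathcal F$,
$$
\Lambda_{\mathcal F}(h):=\sum_\lambda\chi_{\mathcal F}(\lambda)e^{\iota h\cdot\lambda}\prod_j\hat x(\lambda_j)
=\mathbb A_{t,u}\prod_{j=1}^nx\Big(t+h_j+\sum_{S\in\mathcal F:\,j\in S}u_S\Big). \tag{5.1}
$$
Let $\mathcal S$ be the collection of nonempty subsets of $\{1,\dots,n-1\}$. Since $\Phi=\prod_{S\in\mathcal S}(1-\mathbb 1\{\lambda_S=0\})$,
$$
\hat\gamma=\sum_{\mathcal F\subset\mathcal S}(-1)^{|\mathcal F|}\Lambda_{\mathcal F},\qquad
\hat\gamma^*=\sum_\sigma\mu(\sigma)\Lambda_\sigma. \tag{5.2}
$$

Write $\sigma\ge\tau$ if the partition $\sigma$ is coarser than or equal to $\tau$. The numbers $\mu(\sigma)$ are Möbius coefficients of the partition lattice (Speed, 1983), so they are the unique solution of
$$
\sum_{\sigma\ge\tau}\mu(\sigma)=\mathbb 1\{\tau=\{I\}\}\qquad\text{for all }\tau. \tag{5.3}
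$$
Let $\sigma(\mathcal F)$ be the partition generated by $\mathcal F$. Then $\sigma(\mathcal F)\ge\tau$ exactly when every member of $\mathcal F$ is a union of blocks of $\tau$. The collection $\mathcal S$ contains such a union unless $\tau=\{I\}$. Therefore the sum of $(-1)^{|\mathcal F|}$ over these $\mathcal F\subset\mathcal S$ equals $\mathbb 1\{\tau=\{I\}\}$. Uniqueness in (5.3) gives
$$
\sum_{\mathcal F\subset\mathcal S:\ \sigma(\mathcal F)=\sigma}(-1)^{|\mathcal F|}=\mu(\sigma). \tag{5.4}
$$

*Proof of Proposition 1.* By (5.1), $\Lambda_\sigma$ is the product of the circular sample moments indexed by the blocks of $\sigma$. Each differs from the corresponding ordinary average in boundedly many terms. These terms are negligible, because $\max_{|t|\le2T}|X_t|^n=o(T)$ almost surely. The ergodic theorem and the moment–cumulant formula now give $\hat\gamma^*(h)\to\gamma(h)$ almost surely.

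Hölder's inequality gives $|\Lambda_{\mathcal F}(h)|\le\|x\|_n^n$ for all $\mathcal F$ and $h$. For either estimator, dominated convergence therefore extends almost sure consistency from individual lags to all of $\mathcal W_k$.

Next fix $\lambda$. Its zero-sum subsets are closed under complementation. If they are also closed under intersection, they are the unions of blocks of some partition $\tau$. Then (5.3) gives $\Phi^*(\lambda)=\mathbb 1\{\tau=\{I\}\}=\Phi(\lambda)$. Otherwise there are zero-sum sets $S_1,S_2$ with $\lambda_{S_1\cap S_2}\ne0$. In that case (2.2) holds with
$$
Q_1=S_1\cap S_2,\quad Q_2=I\setminus(S_1\cup S_2),\quad Q_3=S_1\setminus S_2,\quad Q_4=S_2\setminus S_1.\qquad\square
$$

*Proof of Proposition 2.* By (5.2) and (5.4), it suffices to bound $\Lambda_{\mathcal F}-\Lambda_{\sigma(\mathcal F)}$. Adjoin intersections of two members to $\mathcal F$, one at a time, until it is closed under intersection. This takes at most $2^n$ steps. By inclusion–exclusion, the final family imposes the same constraints as $\sigma(\mathcal F)$.

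Consider the step that adjoins $S_1\cap S_2$, and define the $Q_i$ as above. Represent all constraints other than those of $S_1,S_2$ by averages over shifts $u$, as in (5.1). The change in $\Lambda$ is, up to sign,
$$
\mathbb A_u\sum_{\omega\ne0}\hat y_1(\omega)\hat y_2(\omega)\hat y_3(-\omega)\hat y_4(-\omega),
$$
where $y_i$ is a product of $|Q_i|$ shifts of $x$. This vanishes if a quarter is empty. Otherwise bound the factors of the two smallest quarters by $\delta_{\lfloor n/4\rfloor}$ and $\delta_{\lfloor(n-1)/3\rfloor}$. The remaining sum is at most one, by the Cauchy–Schwarz inequality and Parseval's identity. $\square$

### 5.2 Proof of Theorem 1(a)

An *array of degree $w$* is a product
$$
F(t,u)=\prod_{j=1}^wx(t+h_j+v_j\cdot u),\qquad u\in\mathbb Z_T^q,
$$
where $h_j\in\mathbb Z$ and $v_j\in\{0,1\}^q$ do not depend on $T$. Its *cells* are the classes of indices $j$ that share the same vector $v_j$. For a cell $A$, put $P_t^A=\prod_{j\in A}X_{t+h_j}$. Define
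$$
e(F)=\prod_AEP_0^A,\qquad \rho_F(m)=\prod_AE(P_0^AP_m^A)-e(F)^2,
$$
the latter when the $P^A$ are square integrable.

We have $|\rho_F(m)|\le C\sum_A|\operatorname{Cov}(P_0^A,P_m^A)|$. By Wiener's lemma, the absolute Fourier coefficients of a measure without atoms tend to zero in Cesàro mean. Hence
$$
\frac1L\sum_{|m|<L}|\rho_F(m)|\to0\quad(L\to\infty)\qquad\text{if every cell has fewer than $r$ elements.} \tag{5.5}
$$

We also use a truncation estimate. For $K\ge1$, let $\eta_K=(E|X_0|^n\mathbb 1\{|X_0|>K\})^{1/n}$, which tends to zero as $K\to\infty$. In an array of degree at most $n$, replace $x$ by $x\mathbb 1\{|x|\le K\}$ in any of the factors. By Hölder's inequality and the ergodic theorem, almost surely and uniformly in the lags,
$$
\mathbb A_{t,u}F\ \text{ changes by at most }\ C\eta_K+o(1). \tag{5.6}
$$

The next lemma uses the van der Corput method familiar from multiple ergodic averages (Bergelson, 1987); for related averages along cubes, see Host and Kra (2005) and Assani (2010). Here we must also track degrees. Each application of the method doubles the degree, so we apply it only to the smaller half of an array.

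**Lemma 1.** *Let $E|X_0|^n<\infty$ and $n<4r$. The following hold almost surely for an array $F$ of degree $w$.*

*(i) If $w\le n/2$, then $\mathbb A_u|\mathbb A_tF(t,u)-e(F)|\to0$.*

*(ii) If $w\le n$, then $\mathbb A_{t,u}F(t,u)\to e(F)$.*

*Proof.* We prove each part by induction on the number of cells, simultaneously for all admissible degrees. With one cell, $\mathbb A_tF$ is a circular sample moment that does not depend on $u$, and it converges to $e(F)$.

With more than one cell, choose a coordinate on which the $v_j$ are not all equal. Call its variable $s$, and now let $u$ denote the remaining variables. Group the factors according to whether they involve $s$. After translating $t$ and changing the sign of $s$ if necessary,
$$
\mathbb A_tF=\mathbb A_t\,G(t+s,u)H(t,u),
$$
where $G$ and $H$ are arrays with fewer cells than $F$, $\deg G\le w/2$, and $e(F)=e(G)e(H)$. Put $G^\circ=G-e(G)$.

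(i) We have
$$
\mathbb A_tF-e(F)=\mathbb A_tG^\circ(t+s,u)H(t,u)+e(G)\{\mathbb A_tH-e(H)\}.
$$
The induction hypothesis handles the second term.

For the first, let $R(m,u)=\mathbb A_tG^\circ(t,u)G^\circ(t+m,u)$. The Gram matrix of $L$ consecutive shifts of $G^\circ(\cdot,u)$ has entries $R(m-m',u)$, so its largest eigenvalue is at most $\sum_{|m|<L}|R(m,u)|$. The average over $s$ is translation invariant. Therefore
$$
\begin{aligned}
\mathbb A_s\big|\mathbb A_tG^\circ(t+s,u)H(t,u)\big|^2
&=\mathbb A_s\frac1L\sum_{m=1}^L\big|\mathbb A_tG^\circ(t+s+m,u)H(t,u)\big|^2\\
&\le\big(\mathbb A_tH(t,u)^2\big)\,\frac1L\sum_{|m|<L}|R(m,u)|.
\end{aligned}
$$
The Cauchy–Schwarz inequality then gives
$$
\mathbb A_{u,s}\big|\mathbb A_tG^\circ(t+s,u)H(t,u)\big|
\le\|H\|_2\Big(\frac1L\sum_{|m|<L}\mathbb A_u|R(m,u)|\Big)^{1/2}.
$$
Here $\|H\|_2\le\|x\|_n^{\deg H}$ stays bounded, because $2\deg H\le n$.

For fixed $m$, the product $G(t,u)G(t+m,u)$ is an array of degree at most $w$, with the same number of cells as $G$. The induction hypothesis, applied to this array and to $G$, gives $\mathbb A_u|R(m,u)-\rho_G(m)|\to0$. Since $\deg G\le n/4<r$, (5.5) applies to $G$. Letting $T\to\infty$ and then $L\to\infty$ proves (i).

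(ii) Averaging over $s$ gives $\mathbb A_{t,u,s}F=\mathbb A_u[(\mathbb A_tG)(\mathbb A_tH)]$. Truncating the factors of $H$ and using (5.6), we obtain
$$
\big|\mathbb A_{t,u,s}F-e(G)\,\mathbb A_{t,u}H\big|\le K^n\,\mathbb A_u|\mathbb A_tG-e(G)|+C\eta_K+o(1).
$$
Part (i) applies to $G$, because $\deg G\le n/2$. The induction hypothesis applies to $H$. Let $T\to\infty$ and then $K\to\infty$. $\square$

The right side of (5.1) is the average of an array whose cells are the blocks of $\sigma(\mathcal F)$. By Lemma 1(ii), (5.2) and (5.4),
$$
\hat\gamma(h)\to\sum_\sigma\mu(\sigma)\prod_{A\in\sigma}E\prod_{j\in A}X_{h_j}=\gamma(h)\qquad\text{almost surely.}
$$
The extension to $\mathcal W_k$ was given in Section 5.1. $\square$

### 5.3 Proof of Theorem 1(b)

Let $P_t=\prod_{j=1}^rX_{t+l_j}$ be the given lag product. Split $I$ into four consecutive groups $I_1,\dots,I_4$ of size $r$. For $m\in\{1,\dots,L\}^4$, let $h(m)$ have entries $l_1+m_i,\dots,l_r+m_i$ on $I_i$. Put $(\theta_1,\dots,\theta_4)=(\theta,\theta,-\theta,-\theta)$, and consider
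$$
\Xi_{T,L}=L^{-4}\sum_m\exp\Big(-\iota\sum_i\theta_im_i\Big)\big\{\hat\gamma(h(m))-\hat\gamma^*(h(m))\big\}.
$$
Both estimators are real. Hence $\operatorname{Re}\Xi_{T,L}=\widehat M_g-\widehat M_g^*$ for a trigonometric polynomial $g=g_L\in\mathcal W_k$.

We show that $\limsup_T|\Xi_{T,L}-c^2b_T(\theta)|$ is almost surely bounded by a deterministic quantity that tends to zero as $L\to\infty$. Together with Proposition 1, this gives the displayed assertion.

*Step 1: families that split a group are negligible.* Expand $\Xi_{T,L}$ by (5.2). Apart from its coefficient, the term belonging to a family or partition $\mathcal F$ is
$$
\mathbb A_{t,u}\prod_{i=1}^4Z_i(t,u),\qquad Z_i(t,u)=\frac1L\sum_{m=1}^Le^{-\iota\theta_im}F_i(t+m,u).
$$
Here $F_i$ is the array formed by the factors of (5.1) indexed by $I_i$, with lags $l_1,\dots,l_r$.

Suppose that some member of $\mathcal F$ contains part, but not all, of $I_i$. Then every cell of $F_i$ has fewer than $r$ elements. Apply Lemma 1(ii), with $2r$ in place of $n$, to the arrays $F_i(t+m,u)F_i(t+m',u)$. It gives
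$$
\lim_T\|Z_i\|_2^2=L^{-2}\sum_{m,m'=1}^Le^{-\iota\theta_i(m-m')}\big\{e(F_i)^2+\rho_{F_i}(m-m')\big\}.
$$
This tends to zero as $L\to\infty$, by (5.5) and because $\theta\ne0$.

Truncate $x$ in the other three groups. By (5.6), the whole term has modulus at most $K^n\|Z_i\|_2+C\eta_K+o(1)$, with $C$ independent of $L$. The term is therefore negligible when $T$, then $L$, and then $K$ tend to infinity.

*Step 2: reduction to order four.* The remaining families and partitions consist of unions of the groups $I_i$. They correspond bijectively, with the same coefficients, to the terms of (5.2) for $n=4$. Their total is $\mathcal D(y_L)$, where
$$
y_L(t)=\frac1L\sum_{m=1}^Le^{-\iota\theta m}\prod_{j=1}^rx(t+m+l_j).
$$

Since $P_0\in L^4$, the mean ergodic theorem shows that $Y_L=L^{-1}\sum_{m=1}^Le^{-\iota\theta m}P_m$ converges in $L^4$ to a variable $Y$. This $Y$ is an eigenfunction of the shift with eigenvalue $e^{\iota\theta}$, and $E|Y|^2=c$. Ergodicity implies $|Y|^2=c$ almost surely.

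Put $z(t)=e^{\iota\theta t}$ for $1\le t\le T$. The pointwise ergodic theorem gives $\|y_L-Yz\|_4^4\to E|Y_L-Y|^4$; the boundedly many terms that wrap around are again negligible. By the representation (5.1) and Hölder's inequality, $\mathcal D$ is Lipschitz on $\|\cdot\|_4$-bounded sets, uniformly in $T$. We may therefore replace $\mathcal D(y_L)$ by $\mathcal D(Yz)=c^2\mathcal D(z)$, with an asymptotic error that vanishes as $L\to\infty$.

*Step 3: evaluation of $\mathcal D(z)$.* Parseval's identity for the circular autocorrelation of $z$ gives
$$
\sum_{\omega\in\Gamma}|\hat z(\omega)|^4=\frac1T\sum_{s=0}^{T-1}\Big|1-\frac sT+\frac sTe^{-\iota\theta T}\Big|^2=\frac{2+\cos T\theta}3+O(T^{-1}). \tag{5.7}
$$
Also $\hat z(0)=O(T^{-1})$.

If $\theta<\pi$, then $\min\{|\hat z(\omega)|,|\hat z(-\omega)|\}=O(T^{-1})$ uniformly in $\omega$. By Parseval's identity, the last two terms of (2.3) then tend to zero. If $\theta=\pi$, then $z$ is real, and (2.3) equals $2+(-1)^T-\mathbb 1\{T\text{ even}\}+o(1)$. In both cases $\mathcal D(z)=b_T(\theta)+o(1)$, as required.

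Finally, $b_T\ge1/3$. Moreover $\limsup b_T-\liminf b_T\ge1/3$, because $\cos T\theta$ returns arbitrarily close to $1$ and is nonpositive infinitely often. Taking $\varepsilon=c^2/10$ therefore excludes both consistency along a subsequence and convergence in distribution. Since $\widehat M_g$ is a finite linear combination of the $\hat\gamma(h)$, these cannot all converge in probability. $\square$

### 5.4 Proof of Corollary 1

By Theorem 1, consistency at all orders is equivalent to $r=\infty$. This holds exactly when every lag product is orthogonal to every eigenfunction of the shift with eigenvalue different from $1$. Such eigenfunctions are also orthogonal to constants.

Under the exponential moment condition, polynomials in the coordinates are dense in $L^2$ of the process. So $r=\infty$ exactly when there are no such eigenfunctions. For an ergodic process, this is weak mixing. $\square$

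### 5.5 Proof of Theorem 2

Let $\Delta(\omega)=T^{-1}\sum_{t=1}^Te^{-\iota\omega t}$. For $a\le2n$, uniformly in the frequencies,
$$
\operatorname{Cum}\big(\hat x(\omega_1),\dots,\hat x(\omega_a)\big)
=T^{-a}\Big\{T\sum_{\vartheta\in\Theta}\varphi_{a,\vartheta}(\omega_1,\dots,\omega_{a-1})\,\Delta\Big(\sum_j\omega_j-\vartheta\Big)+O(1)\Big\}. \tag{5.8}
$$
This is the periodic form of the expansion of Brillinger and Rosenblatt (1967). To verify it, expand the left side in the $\gamma_a(t,v)$. For each $v$, the sample boundaries exclude at most $2|v|$ values of $t\in\{1,\dots,T\}$, and Assumption P bounds their total contribution.

Call a set *large* if it has at least $r$ elements, and *small* otherwise. For $\omega\in\Gamma$, let $\psi_B(\omega)=\mathbb 1\{\omega=0\}$ if $B$ is small. If $B$ is large, let
$$
\psi_B(\omega)=\psi(\omega):=\sum_{\vartheta\in\Theta}|\Delta(\omega-\vartheta)|.
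$$
When $a<r$, only $\vartheta=0$ contributes to (5.8). Hence the cumulant of $\{\hat x(\zeta_j):j\in B\}$ has modulus at most $CT^{-|B|}\{T\psi_B(\zeta_B)+1\}$.

The function $\psi$ is even. Since $|\Delta(\omega)|\le\min\{1,\pi/(T|\omega|)\}$ for $|\omega|\le\pi$,
$$
\sum_{\omega\in\Gamma}\psi(\omega)\le C\log T,\qquad\sum_{\omega\in\Gamma}\psi(\omega)^3\le C. \tag{5.9}
$$
If $p$ divides $T$, the first sum equals $p$.

We also use the following consequence of the Smith normal form. A system of linear equations with a fixed integer coefficient matrix of rank $s$ has at most $CT^{N-s}$ solutions in $\Gamma^N$, whatever its right side.

*Proof of (a) and (b).* Let $I'=\{n+1,\dots,2n\}$. Proposition 1 and the expansion of moments in cumulants give
$$
E|D_T|^2\le C\sum_{\mathcal B}T^{|\mathcal B|-2n}\sum_\zeta\prod_{B\in\mathcal B}\psi_B(\zeta_B). \tag{5.10}
$$
Here $\mathcal B$ runs over families of disjoint nonempty subsets of $I\cup I'$, which we call blocks. The vector $\zeta\in\Gamma^{2n}$ is crossed on both $I$ and $I'$.

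There are finitely many choices of $\mathcal B$, of quarters $Q_i$ in $I$, and of quarters $Q_i'$ in $I'$. Fix a choice for which some summand is nonzero. In such a summand, small blocks have sum zero and quarters do not. Therefore:

$$
\text{a quarter that is a union of blocks contains a large block.} \tag{5.11}
$$

Let $W\subset\mathbb R^{2n}$ be the span of the indicators of the blocks. Let $V$ be the span of the indicators of the zero-sum sets $Q_i\cup Q_j$, where $i\in\{1,2\}$ and $j\in\{3,4\}$. Define $V'$ in the same way for $I'$. Note that $\mathbb 1_I\in V$ and that $V$ separates the four quarters. Put
$$
\ell=\dim(W+V+V')-\dim W.
$$
For prescribed block sums there are at most $CT^{2n-|\mathcal B|-\ell}$ admissible vectors $\zeta$. The contribution of our choice to (5.10) is thus at most
$$
CT^{-\ell}\sum_{\text{attainable }(\zeta_B)}\ \prod_{B\in\mathcal B}\psi_B(\zeta_B). \tag{5.12}
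$$
If $\ell\ge2$, this is $O\{T^{-2}(\log T)^{2n}\}$ by (5.9), and it is $O(T^{-2})$ when $p$ divides $T$.

Suppose now that $\ell\le1$. If $V\subset W$, all four quarters are unions of blocks, and (5.11) gives $n\ge4r$. Since $n<4r$, neither $V$ nor $V'$ lies in $W$. Hence $\ell=1$ and $W+V=W+V'$.

Vectors in $V'$ vanish on $I$, so every vector in $V$ agrees on $I$ with a vector in $W$. It follows that the blocks cover $I$ and that each $B\cap I$ lies within a single quarter. The same holds for $I'$.

Call a block *mixed* if it meets both $I$ and $I'$. A mixed block exists, since otherwise $V\subset W$. Thus $\mathbb 1_I\notin W$, and so $W+V=W+\mathbb R\mathbb 1_I$.

Given $v\in V$, choose $b$ with $v-b\mathbb 1_I\in W$. This vector is constant on each block and vanishes on $I'$, so it vanishes on every mixed block. Therefore $v$ is constant on the set of all indices of $I$ that belong to mixed blocks. Since $V$ separates the quarters, these indices lie in one quarter.

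The other three quarters are unions of blocks, so (5.11) gives $n\ge3r+1$. Thus $\ell\ge2$ whenever $n\le3r$, which proves (a).

For (b), it remains to bound (5.12) when $\ell=1$. Since $n<4r$, exactly three large blocks lie inside $I$, one in each of the three quarters just found. All other blocks inside $I$ have sum zero. By (2.2), the three large blocks have sums $\pm\omega$, with fixed signs, for a single $\omega\in\Gamma$. Likewise the three large blocks inside $I'$ have sums $\pm\omega'$.

The mixed blocks together have at most $2(n-3r)<2r$ elements, so at most one of them is large. Its sum is determined by $\omega$ and $\omega'$, because the blocks cover $I\cup I'$ and the total sum is zero. Since $\psi\le p$, (5.12) is at most
$$
CT^{-1}\Big(\sum_\omega\psi(\omega)^3\Big)^2=O(T^{-1}).
$$
This proves (b).

*Proof of (c).* Let $T\to\infty$ through multiples of $p$, and put $D_T(h)=\hat\gamma(h)-\hat\gamma^*(h)$. With $\lambda_0=\theta$,
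$$
E\{D_T(h)\hat x(\theta)\}=\sum_{\lambda\text{ crossed}}(\Phi-\Phi^*)(\lambda)\,e^{\iota h\cdot\lambda}\,E\prod_{j=0}^n\hat x(\lambda_j).
$$
Expand the moment in cumulants, and write each cumulant as the main term of (5.8) plus its remainder. In a resulting product, let $\mathcal B$ be the family of blocks that contribute main terms. The product is $O(T^{|\mathcal B|-n-1})$. It vanishes unless every block in $\mathcal B$ has its sum in $\Theta$ and every small one has sum zero. In particular $\{0\}\notin\mathcal B$, because $r\ge2$.

Fix the block sums and a choice of quarters. Let $W$ now be spanned by the indicators of the sets $B\setminus\{0\}$, $B\in\mathcal B$, so that $\dim W=|\mathcal B|$. Define $V$ as before. If $V\not\subset W$, there are $O(T^{n-|\mathcal B|-1})$ admissible vectors $\lambda$, and they contribute $O(T^{-2})$.

If $V\subset W$, each quarter is a union of the sets $B\setminus\{0\}$. Every quarter that does not meet the block containing $0$ must contain a large block. Since $n=3r+1<4r$, this forces
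$$
\mathcal B=\{B_1,B_2,B_3,\{0,j\}\},\qquad|B_1|=|B_2|=|B_3|=r,
$$
and the quarters are $B_1,B_2,B_3,\{j\}$. Their sums $(\vartheta_1,\dots,\vartheta_4)$ form a permutation of $(\vartheta,\vartheta,-\vartheta,-\vartheta)$ for some $\vartheta\in\Theta\setminus\{0\}$.

Prescribing these four sums defines a coset $\mathcal H$ of a connected subtorus of dimension $n-4$. It contains $T^{n-4}$ points of $\Gamma^n$. At all but $O(T^{n-5})$ of them, every zero-sum set is a union of quarters. At those points $\Phi-\Phi^*$ equals its value $\kappa_{\mathcal H}\in\{1,2\}$ from the case $n=4$.

The cyclic spectra are continuous, so convergence of Riemann sums gives
$$
T\,E\{D_T(h)\hat x(\theta)\}\to\int e^{\iota h\cdot\lambda}\,d\Pi(\lambda).
$$
The complex measure $\Pi$ is a finite sum over the cosets $\mathcal H$. The component on $\mathcal H$ is normalized Haar measure with density
$$
\kappa_{\mathcal H}\,\varphi_{2,\theta+\vartheta_4}(\theta)\prod_{i=1}^3\varphi_{r,\vartheta_i},
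$$
where the $i$th factor is evaluated at the frequencies in $B_i$.

Distinct choices of the partition and its sums give distinct cosets. Two distinct cosets intersect in a set of Haar measure zero in each, so the components cannot cancel.

For $(\vartheta_1,\dots,\vartheta_4)=(\theta,\theta,-\theta,-\theta)$, the density is a positive multiple of $\varphi_{r,\theta}\otimes\varphi_{r,\theta}\otimes\varphi_{r,-\theta}$. This is not identically zero, since $\varphi_{r,-\theta}(\omega)=\overline{\varphi_{r,\theta}(-\omega)}$. Thus $\Pi\ne0$, and the limit above is nonzero for some $h$.

Finally, $E\hat x(\theta)=0$, so (5.8) shows that $\sqrt T\hat x(\theta)$ is bounded in $L^4$. By (b), $\sqrt TD_T(h)$ is bounded in $L^2$. If it tended to zero in probability, it would tend to zero in $L^{4/3}$. Hölder's inequality would then force the limit above to vanish, which is a contradiction. $\square$
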